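# EXACT NULL CALIBRATION OF ADAPTIVE SEARCH UNDER MARKET FEEDBACK: A VARIANCE BUDGET FOR CONDITIONALLY EXCHANGEABLE OR SYMMETRIC RETURNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An alpha miner backtests formulas and uses the results to choose new ones. A recent proposal tests its discovery by repeating the whole search with the returns shuffled and the features left in place. But features are computed from past prices, so today's return becomes tomorrow's feature. Shuffling cuts this link even when returns are unpredictable. We show that this second feedback loop matters, and we remove its effect.

First, we give a search on $T$ independent Gaussian returns, with lookback $w$, for which the shuffled test makes a false discovery with probability tending to one. It needs only slightly more than $\sqrt{T/w}$ evaluations.

Second, we construct a modified evaluator under which the answers to any search have exactly a prescribed Gaussian law on null markets. The null is that returns, given the past, are exchangeable across stocks or symmetric about zero. The search must see the data only through the evaluator. Features may react to returns in any unknown way, and the numbers of days and evaluations are arbitrary. Rerunning the search on Gaussian scores then gives an exact test of this global null.

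Third, we show that the evaluator keeps the signal. Assume Gaussian returns with bounded signal strength, bounded positions, memory $w$, and an independent period from which to set a covariance. Then the search asymptotically sees the true mean scores, with arbitrarily little extra variance, for up to $T/w$ evaluations apart from logarithms. At $T/w$ evaluations, every evaluator with a market-independent null law must distort the scores by a constant amount on some market.

## 1 INTRODUCTION

Automated discovery systems choose each candidate after reading the scores of earlier ones. Corrections built for a fixed list of strategies (White, 2000; Hansen, 2005) do not cover this. Anonymous (2027) measure the resulting failure in LLM alpha mining and propose *null calibration*: run the entire search on many null datasets, and compare the real run with those. The comparison is exact for any searcher, provided the real and null datasets are exchangeable.

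That proviso is hard to meet on a time series. Their null datasets permute forward returns within each date and keep every feature's history. In real data the return on day $t$ reappears in the features of day $t+1$. In the permuted data it does not. Recomputing the price features is only a partial answer, because volume and volatility also respond to returns, through laws that nobody knows. The hypothesis that returns are unpredictable therefore does not say how to generate a null market.

There are thus two feedback loops. One runs from scores to formulas and lets a formula depend on the whole sample. The other runs from returns to features and leaves the null law of the scores unknown. Rerunning handles the first, and martingale methods handle the second. We give an exact calibration that handles both.

**Contributions.**

1. **Market feedback can break the shuffled null** (Proposition 1). On independent Gaussian returns, a search that weights a stop-loss rule across regimes is declared significant with probability tending to one. This takes $M\gg\sqrt{T/w}$ evaluations, and independent noise on the scores does not prevent it.
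2. **A variance budget makes calibration exact** (Theorem 1). We change the evaluator and leave the proposer alone. For conditionally exchangeable or symmetric returns, every search that sees only the evaluator's answers has exactly the law it has on Gaussian scores. No stationarity, mixing or feature model is needed, and $M$ is unrestricted.
3. **The budget keeps the signal** (Theorem 2). On a short-memory Gaussian market with bounded positions and signal, and with the budget set from an independent period, the search asymptotically faces the true mean scores whenever $M\log^2(2M)\ll T/w$.
4. **Some change to the scores is unavoidable** (Proposition 2). For $M\le T/w$, an evaluator whose null law is the same on every market must have mean squared distortion of order at least $Mw/T$ on some market.

## 2 RELATED WORK

**Rerunning a search.** The calibration of Anonymous (2027) extends the resampling method of Westfall & Young (1993). Liu et al. (2022) rerun a selection rule to learn its selection probabilities. Gunsilius et al. (2026) study selection by coding agents, and note that a null hypothesis rarely specifies the law of everything the selector sees. We make that law known by design.

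**Feedback from returns to predictors.** Such feedback biases predictive regressions (Stambaugh, 1999). Sign tests remain exact for a predictor fixed in advance (Campbell & Dufour, 1995). Freezing positions and redrawing returns gives a decoupled tangent sequence (de la Peña & Giné, 1999), which obeys comparison inequalities but need not have the original law.

**Fixing a martingale's variance.** Stopping a martingale and topping up its variance to a constant is a classical device (Dvoretzky, 1972). Matrix versions are used to prove Gaussian approximations (Belloni & Oliveira, 2018; Cattaneo et al., 2025). Related ideas appear in sequential estimation (Lai & Siegmund, 1983), hedging (Bick, 1995) and adaptive experiments (Deshpande et al., 2018; Hadad et al., 2021). This is the closest earlier work, and we borrow its idea. There the coordinates of the martingale are fixed in advance. Here each is chosen after seeing full-sample scores, so the selected process is not a martingale, and earlier answers cannot be revised. Our construction respects both the order of days and the order of proposals.

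**Adaptive data analysis.** The reusable holdout assumes independent observations (Dwork et al., 2015). Work on correlated data bounds estimation error (Bassily & Freund, 2016; Kontorovich et al., 2022; Rapoport et al., 2025). Russo & Zou (2016) and Wang et al. (2016) analyse jointly Gaussian scores. We produce such scores from a dependent history. We use two devices from this literature: fixing the answers in order to fix the queries, and studying the data conditionally on the transcript (Jung et al., 2020).

## 3 WHY FROZEN-FEATURE NULLS FAIL

On days $t=1,\dots,T$ the market produces returns $r_t\in\mathbb R^N$. Let $\mathcal G_t$ contain everything known just before $r_t$, and let $\mathcal G_{T+1}$ contain the whole history. A *formula* $f$, from a countable class, specifies $\mathcal G_t$-measurable positions $f_t\in\mathbb R^N$. Scores and realised covariances are

$$S(f)=\frac1{\sqrt T}\sum_{t}\langle f_t,r_t\rangle,\qquad V(f,g)=\frac1T\sum_t\langle f_t,g_t\rangle .$$

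A *searcher* proposes $f^1,\dots,f^M$ in turn and receives answers $a_1,\dots,a_M$ from an *evaluator*. Each $f^j$ depends only on $a_1,\dots,a_{j-1}$ and on a seed independent of the market. The formulas and answers form the *transcript*. The discovery statistic $Z$ is any real function of the transcript. Given statistics $Z_1,\dots,Z_R$ from $R$ null reruns, the calibrated p-value is

$$\hat p=\frac{1+\#\{i:Z_i\ge Z\}}{R+1}. \tag{1}$$

**Definition 1 (Null market).** *A market is* null *if the conditional law of $r_t$ given $\mathcal G_t$ is $\mathcal N(0,I_N)$ for every $t$.*

The definition places no restriction on features. Section 4.1 reduces nonparametric nulls to it.

In *frozen-feature calibration*, each rerun keeps every formula's positions and replaces the returns. For the long–short spread of two stocks, a within-date permutation gives each day's return a fresh random sign. The next result covers this scheme and also fresh Gaussian returns.

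### 3.1 Impossibility

Let $w$ be even, let $T=nw$, and let $M\le n$ be a power of two.

**Proposition 1 (Frozen features can make the size tend to one).** *There are a market with independent $\mathcal N(0,1)$ returns and a searcher that evaluates $M$ formulas, with $|f_t|\le1$ and lookback at most $w$, for which the following holds. Add independent $\mathcal N(0,\sigma^2)$ noise to all scores, where $\sigma\ge0$. If $R+1\ge1/\alpha$, frozen-feature calibration satisfies*

$$\Pr(\hat p\le\alpha)\ \ge\ 1-\frac{c_\sigma\,n}{\alpha M^2},$$

*where $c_\sigma$ depends only on $\sigma$.*

The search tries a stop-loss rule in $M$ regimes and favours those where it did best. The rule has mean zero, but its profit is skewed because it cuts exposure after a loss. Shuffling keeps the cuts and disconnects them from the losses, so the skew disappears. The discrepancy in each regime is small, and the search adds up $M$ of them.

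The permutation argument of Anonymous (2027) is correct under its invariance premise. Proposition 1 shows that unpredictable returns do not imply that premise. Experiments on already permuted panels cannot reveal the problem, since there the premise holds by construction.

**Proposition 2 (A market-independent null requires distortion).** *There are two null markets and a fixed list of $M$ formulas, with $|f_t|\le1$ and lookback at most $w$, whose positions have the same law on both markets. If an evaluator's answers have the same law on both, then on at least one of them*

$$\frac1M\sum_j\mathbb E\big(a_j-S(f^j)\big)^2\ \ge\ c\,\frac Mn,$$

*where $c>0$ is an absolute constant.*

Both propositions are proved in Appendix A.

## 4 NULL CALIBRATION WITH A VARIANCE BUDGET

### 4.1 Null constructions

Each of the following hypotheses yields a null market. Auxiliary random draws are independent and join the history once used.

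*Exchangeable cross-section.* Suppose the coordinates of $r_t$ are exchangeable given $\mathcal G_t$. Draw $N$ standard normals and arrange them in the rank order of $r_t$, breaking ties at random (Bell & Doksum, 1965). The ranks are conditionally uniform, so the new vector is conditionally $\mathcal N(0,I_N)$. The score becomes a normal-scores version of the rank information coefficient.

*Symmetric returns.* Suppose $r_t$ and $-r_t$ have the same law given $\mathcal G_t$. This allows heavy tails, factor structure, and volatility that reacts to past returns. Write $r_t=\eta_t\rho_t$, where $\eta_t=\pm1$ and the first nonzero coordinate of $\rho_t$ is positive. If $r_t=0$, toss a coin for $\eta_t$. After $\rho_t$ is added to $\mathcal G_t$, the sign $\eta_t$ is still fair. Take $\langle f_t,\rho_t\rangle$ as the position and $\eta_t|\zeta_t|$ as the scalar return, with $\zeta_t\sim\mathcal N(0,1)$. This multiplies expected daily profit by $\sqrt{2/\pi}$ and preserves its second moment.

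*One bounded martingale difference.* Suppose $r_t\in[-1,1]$ has conditional mean zero. Draw a sign with mean $r_t$ and multiply it by $|\zeta_t|$.

### 4.2 The evaluator

Consider vectors and square matrices indexed by an ordered list $\mathbf f=(f^1,\dots,f^M)$. Call such an object *nested* if its first $j$ coordinates, or its leading $j\times j$ block, depend on the list only through $f^1,\dots,f^j$.

Let $s$ be a nested vector and $\Gamma$ a nested positive definite matrix. To *answer from* $\mathcal N(s,\Gamma)$ means to draw $a_j$ from the conditional law of coordinate $j$, given that the earlier coordinates equal $a_1,\dots,a_{j-1}$. This needs no knowledge of later formulas.

A *budget* is a nested positive definite matrix $C(\mathbf f)$ chosen independently of the market. An example is $C=(1+\varepsilon)V'+\varepsilon I$, where $V'$ is the realised covariance on an independent or simulated period.

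**The budgeted evaluator.** Let $F_t$ be the $M\times N$ matrix with rows $f^j_t/\sqrt T$. Start from $s_0=0$ and $\Gamma_0=C$. For $t=1,\dots,T$:

1. Let $L$ be the lower Cholesky factor of $\Gamma_{t-1}$, and put $W=L^{-1}F_t$.
2. Keep row $j$ of $W$ if the squared norms of rows $1,\dots,j$ sum to at most $1/2$. Otherwise replace it by zero. Call the result $\widetilde W$, and put $\widetilde F_t=L\widetilde W$.
3. Set $s_t=s_{t-1}+\widetilde F_tr_t$ and $\Gamma_t=\Gamma_{t-1}-\widetilde F_t\widetilde F_t^\top$.

Answer from $\mathcal N(s_T,\Gamma_T)$.

The recursion is well defined because $\Gamma_t=L(I-\widetilde W\widetilde W^\top)L^\top\succeq\Gamma_{t-1}/2$. In every step, the first $j$ rows are computed from the first $j$ rows of $F_t$ and the leading block of $\Gamma_{t-1}$. So $s_t$ and $\Gamma_t$ are nested, and the evaluator can answer formulas as they arrive.

We say the *cap binds* if step 2 ever alters a row. When it does not, $s_T$ is the vector of ordinary backtest scores and $\Gamma_T=C-V$. The evaluator then adds noise whose covariance is the unspent budget.

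### 4.3 Exactness

**Theorem 1.** *On every null market, for every budget, every searcher and all $M,N,T$, the transcript under the budgeted evaluator has exactly the same law as when the searcher is answered from $\mathcal N(0,C)$.*

*Consequently, if the $R$ reruns are answered independently from $\mathcal N(0,C)$ with fresh seeds, the p-value (1) satisfies $\Pr(\hat p\le\alpha)\le\alpha$. With ties broken at random, it is uniform on $\{1,\dots,R+1\}/(R+1)$.*

*Proof.* Condition on the budget and the searcher's seed. Each $a\in\mathbb R^M$ then determines a list $\mathbf f(a)$, whose $j$th entry depends only on $a_1,\dots,a_{j-1}$. Write $\varphi_\Gamma$ for the density of $\mathcal N(0,\Gamma)$. For any nested pair $(s,\Gamma)$, multiplying the successive conditional densities shows that the answers have density

$$a\ \longmapsto\ \varphi_{\Gamma(\mathbf f(a))}\big(a-s(\mathbf f(a))\big). \tag{2}$$

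Given the market, the budgeted evaluator therefore has density $\varphi_{\Gamma_T}(a-s_T)$, with both arguments evaluated on $\mathbf f(a)$.

Now fix $a$. The list $\mathbf f(a)$ is deterministic, so $\widetilde F_t$, $\Gamma_t$ and $s_{t-1}$ are $\mathcal G_t$-measurable. Given $\mathcal G_t$, the increment $\widetilde F_tr_t$ is $\mathcal N(0,\widetilde F_t\widetilde F_t^\top)$. Gaussian convolution gives

$$\mathbb E\big[\varphi_{\Gamma_t}(a-s_t)\mid\mathcal G_t\big]=\varphi_{\Gamma_t+\widetilde F_t\widetilde F_t^\top}(a-s_{t-1})=\varphi_{\Gamma_{t-1}}(a-s_{t-1}). \tag{3}$$

Iterating and applying Tonelli's theorem, the unconditional density of the answers is $\varphi_{C(\mathbf f(a))}(a)$. By (2), this is their density when they come from $\mathcal N(0,C)$.

Given the budget, the real run and the reruns are thus independent and identically distributed. The claims about $\hat p$ follow by exchangeability. ∎

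The formulas that the searcher selects depend on future returns, so their profits are not martingales. The density of each fixed transcript is one, and that is all the proof uses. A poor budget can cost power but cannot affect the size. The test needs no extra reruns: nineteen suffice at the 5% level.

## 5 WHAT THE BUDGET COSTS

An evaluator that ignored the data would also be exact. We now show that the budgeted evaluator passes real predictability to the searcher.

**Assumption 1 (Short memory).** *The $T=nw$ days form $n$ blocks of length $w$. There are independent, identically distributed random elements $X_0,\dots,X_n$ such that:*

- *given $\mathcal G_t$, the return is $\mathcal N(m_t,I_N)$ with $|m_t|\le\theta/\sqrt T$, and $|f_t|\le1$ for every formula;*
- *the returns, drifts $m_t$ and positions in block $k$ are one fixed function of $(X_{k-1},X_k)$;*
- *$X_0,\dots,X_{k-1}$ are $\mathcal G_t$-measurable for every day $t$ in block $k$.*

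Features may still depend on past returns in an unknown way. Both markets of Section 3.1 satisfy the assumption. Write $\mu(f)=\mathbb E\,S(f)$ for the true mean score, so that $|\mu(f)|\le\theta$.

**Theorem 2.** *Fix $\varepsilon\in(0,1]$. Use the budget $C=(1+\varepsilon)V'+\varepsilon I$, where $V'$ comes from an independent copy of the market. Consider any sequence of searchers and markets satisfying Assumption 1, with*

$$\frac Mn\big(\log^2(2M)+\theta^2\big)\to0 .$$

*(a) The probability that the cap binds on the searcher's list tends to zero.*

*(b) The joint law of $V'$ and the transcript is within $o(1)$, in total variation, of their law when the searcher is answered from $\mathcal N(\mu,C)$.*

*(c) If the market is null and the list is fixed, then $M^{-1}\sum_j\mathbb E(a_j-S(f^j))^2\le2\varepsilon+o(1)$.*

By (b), the test asymptotically has the power it would have in the Gaussian problem of $\mathcal N(\mu,C)$ against $\mathcal N(0,C)$. The means are the true ones. The covariance is that of a backtest on exogenous features, inflated by $\varepsilon$.

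When $\sqrt n\ll M\ll n/\log^2n$ and $\theta$ is bounded, the frozen-feature test can have size tending to one, while the budgeted test is exact and keeps the signal. By (c) and Proposition 2, the range in which distortion can be made arbitrarily small is optimal up to logarithms, among evaluators with a market-independent null law.

The difficulty in the proof is that the searcher may look for portfolios that overspend the budget. We show that the transcript barely changes the law of any one block. The realised covariance then concentrates even on formulas selected from the data (Appendix B).

## 6 DISCUSSION

Rerunning a search accounts for its use of scores. It does not account for the market's use of returns. A variance budget removes the second effect without modelling it, so a single set of Gaussian reruns calibrates the search on every null market.

The results have limits. The test concerns the global null and does not certify each accepted formula. The searcher must not see the raw data or other statistics of it, including sample standard deviations, although it may standardise scores using $C$. Theorem 2 needs short memory and an independent period with the same law. Without them exactness remains, but we prove nothing about power. Finally, Proposition 1 exhibits one failing search. We have run no experiments, and we do not claim that the empirical findings of Anonymous (2027) are affected.

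## A PROOFS FOR SECTION 3

**The two markets.** Returns are scalar, independent and $\mathcal N(0,1)$. At the start of block $k$, an independent uniform regime $g_k\in\{1,\dots,M\}$ is announced. Let $U_k$ and $U_k'$ be the standardised sums of the returns in the two halves of the block. At mid-block a flag $b_k$ is published. In the *feedback market*, $b_k=\mathbf 1\{U_k>0\}$. In the *twin market*, $b_k$ is an independent fair bit. Both markets are null, and the features $(g_k,b_k)_k$ have the same law in both.

Let $H$ be an $M\times M$ Hadamard matrix. Formula $f^j$ holds $H_{jg_k}$ in the first half of block $k$ and $H_{jg_k}b_k$ in the second half. For answers $a_j=S(f^j)$ plus independent $\mathcal N(0,\sigma^2)$ noise, put $x=H^\top a/\sqrt M$. Then

$$x_g=u\sum_{k:\,g_k=g}P_k+\sigma\xi_g,\qquad P_k=U_k+b_kU_k',\qquad u=\sqrt{\frac M{2n}}\le1,$$

where the $\xi_g$ are independent standard normals. Thus $x_g$ is the reported score of the rule traded only in regime $g$.

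The moment generating functions of $P_k$ in the feedback and twin markets are

$$\chi(v)=e^{v^2/2}\big(1+\Phi(v)(e^{v^2/2}-1)\big),\qquad \chi_0(v)=e^{v^2/2}\big(1+\tfrac12(e^{v^2/2}-1)\big),$$

where $\Phi$ is the standard normal distribution function. In the feedback market,

$$\mathbb E\,e^{\lambda x_g}=e^{\sigma^2\lambda^2/2}\Big(1+\frac{\chi(u\lambda)-1}M\Big)^n, \tag{4}$$

and the same holds with $\chi_0$ in the twin. Both functions are $1+O(v^2)$ on bounded intervals, and $nu^2/M=1/2$. So for $|\lambda|\le4$, expression (4) is bounded by a constant depending only on $\sigma$. This remains true with one block deleted.

**Proof of Proposition 1.** The searcher evaluates $f^1,\dots,f^M$ and reports the portfolio with weight $e^{x_g}$ on regime $g$. Its statistic is that portfolio's score, $Z=\sum_gx_ge^{x_g}$.

Run it on the feedback market. By symmetry, the flags are independent of the magnitudes of the returns. Fresh signs, like fresh Gaussian draws, therefore give independent normal returns that are independent of the features. Each rerun marginally has the law of a run on the twin.

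For $v\ge0$ we have $\chi\ge\chi_0\ge1$ and $\chi_0'\ge0$. Moreover $\chi-\chi_0=e^{v^2/2}(\Phi(v)-\frac12)(e^{v^2/2}-1)$ is a product of nonnegative increasing functions. Differentiating only the middle factor gives

$$\chi'(v)-\chi_0'(v)\ge \frac{v^2}{2\sqrt{2\pi}} .$$

Differentiate (4) at $\lambda=1$. It follows that $\mathbb E\,x_ge^{x_g}$ in the feedback market exceeds its twin value by at least

$$\frac{nu}M\big(\chi'(u)-\chi_0'(u)\big)\ge \frac u{11}.$$

Hence $\mathbb EZ-\mathbb EZ_i\ge Mu/11$.

Next, $Z$ is a function of the independent inputs $(g_k,P_k)$ and $\xi_g$. The function $\psi(y)=ye^y$ satisfies $|\psi(y+d)-\psi(y)|\le|d|e^{2|y|+2|d|}$. By (4), deleting one block changes $Z$ by $O_\sigma(u^2)$ in mean square, and deleting one $\xi_g$ changes it by $O_\sigma(1)$. The Efron–Stein inequality gives $\operatorname{Var}Z=O_\sigma(nu^2+M)=O_\sigma(M)$ in both markets.

By Chebyshev's inequality, $\Pr(Z_i\ge Z)=O_\sigma(1/(Mu^2))=O_\sigma(n/M^2)$. The event $\hat p>\alpha$ requires at least $\lfloor\alpha(R+1)\rfloor\ge\alpha(R+1)/2$ such exceedances. Markov's inequality completes the proof. ∎

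**Proof of Proposition 2.** Take $\sigma=0$, and write $x_g$ and $x_g'$ for the rotated true scores in the two markets. We have $\mathbb EP_k^3=3/\sqrt{2\pi}$ in the feedback market and $\mathbb EP_k^3=0$ in the twin. Hence

$$\mathbb Ex_g^3-\mathbb Ex_g'^3=\frac{3u}{2\sqrt{2\pi}} .$$

Under any coupling, this difference is at most $\|x_g-x_g'\|_2\,\|x_g^2+x_gx_g'+x_g'^2\|_2$. The last factor is bounded by (4). So the quadratic Wasserstein distance between the laws of $x_g$ and $x_g'$ is at least $c'u$, for an absolute $c'>0$.

Let $y_g$ and $y_g'$ be the evaluator's rotated answers in the two markets. They have the same law, so the triangle inequality gives $\|y_g-x_g\|_2+\|y_g'-x_g'\|_2\ge c'u$. Square this, sum over $g$, and use the orthogonality of $H/\sqrt M$. ∎

## B PROOF OF THEOREM 2

Fix the searcher's seed; all bounds are uniform in it. Put $\kappa=M/n$ and $\gamma=\varepsilon/16$. Implied constants depend only on $\varepsilon$, and we work far enough along the sequence. By hypothesis, $Me^{-c/\sqrt\kappa}=O(\kappa)$ for each fixed $c>0$.

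All vectors and matrices are evaluated on the list $\mathbf f(a)$. Let $\Sigma(f,g)=\mathbb E\,V(f,g)$ and $B=\Sigma+I$. Let $V_k$ be block $k$'s contribution to $V$. Then $\operatorname{tr}V_k\le\kappa$, and $\mathbb EV_k=\Sigma/n$ for a fixed list. Primes refer to the independent copy. Blocks with indices outside $1,\dots,n$ are empty.

### B.1 Three tools

First, if $0\prec\Gamma^-\preceq\Gamma$, comparing quadratic forms and determinants gives

$$\varphi_{\Gamma^-}(y)\le\exp\Big(\tfrac12\operatorname{tr}\big[(\Gamma^-)^{-1}(\Gamma-\Gamma^-)\big]\Big)\varphi_\Gamma(y). \tag{5}$$

Second, suppose answers come from a nested $\mathcal N(s,\Gamma)$, and let $y$ be a nested vector. Put $A=y^\top\Gamma^{-1}(a-s)$ and $Q=y^\top\Gamma^{-1}y$. The density (2) for $(s+\lambda y,\Gamma)$ integrates to one, so

$$\mathbb E\exp(\lambda A-\lambda^2Q/2)=1\qquad\text{for all }\lambda\in\mathbb R. \tag{6}$$

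Third, we use the matrix Chernoff bound for adapted sequences (Tropp, 2011). Let $J_k$ be adapted positive semidefinite $M\times M$ matrices of norm at most $\beta$. Let $J$ be their sum, and let $\bar J$ be the sum of their conditional means given the preceding step. For $0<\gamma<1$ and $\ell>0$, each of the events

$$\{\bar J\succeq\ell I,\ J\not\succeq(1-\gamma)\ell I\},\qquad\{\bar J\preceq\ell I,\ J\not\preceq(1+\gamma)\ell I\}$$

has probability at most $M\exp(-\gamma^2\ell/(3\beta))$.

We apply this conditionally on $a$, separately to even and odd $k$. Each class holds a fraction $\nu\in[1/3,2/3]$ of the blocks. We always have $\beta=2\kappa$ and $\ell\ge1/4$, so the failure probability is $O(\kappa)$.

### B.2 A reference run

Let $s_t^0$ be computed like $s_t$, using the same $\widetilde F_t$ but with $r_t-m_t$ in place of $r_t$. The *reference run* answers from $\mathcal N(\mu+s_T^0,\Gamma_T)$. Probabilities refer to this run until Section B.6.

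Let $\mathcal H_k$ be generated by the independent copy and $X_0,\dots,X_k$. By the computation in (3), the density of $a$ given $\mathcal H_k$ is

$$p_k(a)=\varphi_{\Gamma_{kw}}(a-\mu-s^0_{kw}),\qquad p_{-1}(a)=p_0(a)=\varphi_C(a-\mu).$$

In particular, the reference run has exactly the law described in part (b).

### B.3 The budget is large enough on the selected formulas

Let $C^{(k)}$ be $C$ with the terms $V'_{k-1},V'_k,V'_{k+1}$ removed. It does not depend on $(X'_{k-1},X'_k)$. We have $C^{(k)}\succeq\varepsilon I$ and $\operatorname{tr}(C-C^{(k)})\le6\kappa$. By (5),

$$\varphi_C(a-\mu)\ge e^{-3\kappa/\varepsilon}\varphi_{C^{(k)}}(a-\mu).$$

Bayes' rule now shows that the law of $(X'_{k-1},X'_k)$, given $a$ and $X'_{\le k-2}$, dominates $h_k$ times its unconditional law, where

$$h_k=e^{-3\kappa/\varepsilon}\,\frac{\mathbb E[\varphi_{C^{(k)}}(a-\mu)\mid X'_{\le k-2}]}{\mathbb E[\varphi_C(a-\mu)\mid X'_{\le k-2}]}\in[0,1].$$

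The expectations in this ratio hold $a$ fixed. By (2) the numerator integrates to one in $a$, so $\mathbb Eh_k=e^{-3\kappa/\varepsilon}$.

Put $J_k=B^{-1/2}(V_k'+I/n)B^{-1/2}$. Its mean given $a$ and $X'_{\le k-2}$ is at least $h_kI/n$. By Markov's inequality, $\sum_k(1-h_k)/n\le\gamma/3$ with probability $1-O(\kappa)$. On that event, the conditional means in each parity class sum to at least $(1-\gamma)\nu I$. The Chernoff bound then gives

$$V'+I\succeq(1-2\gamma)B\qquad\text{with probability }1-O(\kappa). \tag{7}$$

### B.4 The market does not overspend

Let $E_k$ be the event that the cap does not bind through block $k$ and that $\Gamma_{kw}\succeq(\varepsilon/2)B$. Set $E_{-1}=E_0$. These events decrease in $k$, and $E_k$ is determined by $a$ and $\mathcal H_k$.

Suppose $\kappa\le\varepsilon/16$. On $E_{k-2}$, the cap cannot bind in the next two blocks, whatever happens in them. Indeed, they spend a total trace of at most $2\kappa$. By induction on days, the remaining budget stays above $(\varepsilon/4)I$, and each day's $W$ has squared Frobenius norm at most $4\kappa/\varepsilon\le1/4$.

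**The transcript says little about two blocks.** Given $a$ and $\mathcal H_{k-2}$, the law of $(X_{k-1},X_k)$ has density

$$\Lambda_k=p_k(a)/p_{k-2}(a)$$

relative to its unconditional law. Let $\widetilde{\mathbb E}$ denote expectation when $(a,\mathcal H_{k-2})$ keeps its law but $(X_{k-1},X_k)$ is drawn independently of it.

Let $y(f)=T^{-1/2}\sum_t\langle f_t,r_t-m_t\rangle$, summed over blocks $k-1$ and $k$. Define $A$ and $Q$ as in (6), using this $y$ and the mean and covariance of $p_{k-2}$. On $E_{k-2}$, inequality (5) gives

$$\Lambda_k\le e^{4\kappa/\varepsilon}e^{A-Q/2},\qquad Q\le\frac2\varepsilon\sum_jy(f^j)^2 .$$

Under $\widetilde{\mathbb E}$, identity (6) holds conditionally on the market and its copy. Taking $\lambda=2q$ and applying Cauchy–Schwarz,

$$\widetilde{\mathbb E}\big[\mathbf 1_{E_{k-2}}e^{qA}\big]\le\Big(\widetilde{\mathbb E}\big[\mathbf 1_{E_{k-2}}e^{2q^2Q}\big]\Big)^{1/2}.$$

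Under the same law, given $a$ and $\mathcal H_{k-2}$, each $y(f^j)$ is a sum of conditionally Gaussian martingale differences with total variance at most $2/n$. It is therefore sub-Gaussian, and the mean of $e^{v\,y(f^j)^2}$ is at most $(1-4v/n)^{-1/2}\le e^{4v/n}$ for $0\le v\le n/8$. Apply Jensen's inequality across $j$, with $v=4q^2M/\varepsilon$. We obtain

$$\widetilde{\mathbb E}\big[\mathbf 1_{E_{k-2}}\Lambda_k^q\big]\le e^{12q^2\kappa/\varepsilon}\qquad\text{for }1\le q\le q_*:=\sqrt{\varepsilon/(32\kappa)}. \tag{8}$$

**Concentration of the spending.** Define

$$\tau_k=\mathbf 1_{E_{k-2}}\,\widetilde{\mathbb E}\big[\Lambda_k\mathbf 1\{\Lambda_k>1+\gamma\}\mid a,\mathcal H_{k-2}\big].$$

By (8) at $q=q_*$,

$$\mathbb E\sum_k\kappa\tau_k\le2M(1+\gamma)^{1-q_*}=O(\kappa).$$

So $\sum_k\kappa\tau_k\le\gamma/3$ with probability $1-O(\kappa)$.

Now put $J_k=B^{-1/2}(\mathbf 1_{E_{k-2}}V_k+I/n)B^{-1/2}$. Splitting on whether $\Lambda_k\le1+\gamma$ gives

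$$\mathbb E[J_k\mid a,\mathcal H_{k-2}]\preceq\Big(\frac{1+\gamma}n+\kappa\tau_k\Big)I .$$

With probability $1-O(\kappa)$, the conditional means in each parity class thus sum to at most $(1+2\gamma)\nu I$. The Chernoff bound gives

$$\sum_k\mathbf 1_{E_{k-2}}V_k+I\preceq(1+4\gamma)B\qquad\text{with probability }1-O(\kappa). \tag{9}$$

Suppose (7) and (9) hold. If $k=0$, or if $E_{k-1}$ holds, then the cap does not bind through block $k$, and

$$\Gamma_{kw}=(1+\varepsilon)(V'+I)-\Big(\sum_{i\le k}V_i+I\Big)\succeq(\varepsilon-8\gamma)B=\frac\varepsilon2B .$$

By induction, $E_n$ holds. Hence

$$\Pr(E_n)=1-O(\kappa). \tag{10}$$

Since $\Lambda_k$ has conditional mean one under $\widetilde{\mathbb E}$, combining (8) at $q=2$ with (10) also gives

$$\widetilde{\mathbb E}\big[\mathbf 1_{E_{k-2}}(\Lambda_k-1)^2\big]=\widetilde{\mathbb E}\big[\mathbf 1_{E_{k-2}}\Lambda_k^2\big]-\Pr(E_{k-2})=O(\kappa). \tag{11}$$

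### B.5 The realised drift is close to its mean

Let $d_k(f)=T^{-1/2}\sum_t\langle f_t,m_t\rangle$, summed over block $k$, and put $\Delta=\sum_kd_k-\mu$. For each fixed formula, $|d_k(f)|\le\theta/n$ and $\mathbb E\,d_k(f)=\mu(f)/n$. Define

$$D_k=\mathbf 1_{E_{k-2}}B^{-1/2}(d_k-\mu/n),\qquad\bar D_k=\mathbb E[D_k\mid a,\mathcal H_{k-2}].$$

Then $|D_k|^2\le4\theta^2M/n^2$. Within each parity class, the $D_k-\bar D_k$ are martingale differences. Therefore

$$\mathbb E\Big|\sum_k(D_k-\bar D_k)\Big|=O(\theta\sqrt\kappa).$$

For the conditional means, write

$$\bar D_k=\mathbf 1_{E_{k-2}}\,\widetilde{\mathbb E}\big[(\Lambda_k-1)B^{-1/2}d_k\mid a,\mathcal H_{k-2}\big].$$

Fix $a$ and $\mathcal H_{k-2}$, and let $z$ satisfy $z^\top Bz=1$. Cauchy–Schwarz over the days of the block gives $(z^\top d_k)^2\le(\theta^2/n)\,z^\top V_kz$. The conditional mean of this under $\widetilde{\mathbb E}$ is at most $\theta^2/n^2$. A second application of Cauchy–Schwarz, followed by the supremum over $z$, yields

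$$|\bar D_k|\le\frac\theta n\,\mathbf 1_{E_{k-2}}\Big(\widetilde{\mathbb E}\big[(\Lambda_k-1)^2\mid a,\mathcal H_{k-2}\big]\Big)^{1/2}.$$

By (11), $\mathbb E\sum_k|\bar D_k|=O(\theta\sqrt\kappa)$.

On $E_n$ we have $\sum_kD_k=B^{-1/2}\Delta$ and $\Gamma_T\succeq(\varepsilon/2)B$. Since $\theta^2\kappa\to0$, we conclude that

$$\Delta^\top\Gamma_T^{-1}\Delta\to0\quad\text{in probability}. \tag{12}$$

### B.6 From the reference run to the real run

Given the market and its copy, the real and reference runs differ only by the nested mean shift $y=s_T-s_T^0-\mu$. On $E_n$ this shift equals $\Delta$. In the notation of (6), the likelihood ratio of the real run to the reference run is $e^{A-Q/2}$.

Under the reference law, (10) and (12) give $Q\to0$ in probability. By (6) and Markov's inequality,

$$\Pr(|A|>x,\ Q\le v)\le2e^{-x^2/(2v)}\qquad\text{for all }x,v>0,$$

so $A\to0$ in probability as well. The likelihood ratio has mean one and tends to one in probability, and hence in $L^1$. The joint laws of market, copy and transcript under the two runs are therefore within $o(1)$ in total variation. This proves (b), and together with (10) it proves (a).

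For (c), the list is fixed, so whether the cap binds depends only on the market and its copy. When it does not bind, the conditional mean square of $a_j-S(f^j)$ is $(1+\varepsilon)V'_{jj}+\varepsilon-V_{jj}$. This expression is bounded and has expectation $\varepsilon\Sigma_{jj}+\varepsilon\le2\varepsilon$, so this case contributes at most $2\varepsilon+o(1)$.

On a null market, $a_j$ is conditionally $\mathcal N(0,C_{jj})$ with $C_{jj}\le3$ by Theorem 1, and $S(f^j)$ is sub-Gaussian with variance proxy one. Both have bounded fourth moments. By (a) and Cauchy–Schwarz, the event that the cap binds contributes $o(1)$, uniformly in $j$. ∎
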